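# Efficient Equilibria in Fisher Markets with Neighborhood Welfare: Existence and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

With homogeneous utilities, the competitive equilibria of a Fisher market are both tractable and Pareto optimal. Zhao, Goktas, and Greenwald added social influence to this model, and experimented with buyers who maximize the utilitarian, Nash, or egalitarian welfare of their neighborhoods. In this paper, we ask whether efficiency survives in such markets.

With $n$ buyers and equal budgets, an equilibrium that ignores the network remains an equilibrium, and no reallocation multiplies anyone's utility by more than $n$. We show that this trivial guarantee is essentially optimal for every symmetric, concave, and homogeneous welfare function. Unless that function is the minimum, there are markets whose only equilibrium admits a Pareto improvement in which some buyer gains a factor $\Omega(n)$. For the minimum, we prove that a Pareto optimal equilibrium exists on every network, for all continuous, concave, and homogeneous private utilities. For linear private utilities, however, finding one is PPAD-complete.

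Our remaining results concern the minimum, with linear private utilities and equal budgets. On forests of stars, for every fixed $\delta>0$, it is PPAD-hard to find an equilibrium that excludes Pareto improvements by a factor $n^{1-\delta}$ for a $1-\delta$ fraction of the buyers. In contrast, improvements for *all* buyers can be limited to a constant factor on these networks in polynomial time. Finally, on general networks, the largest Nash welfare of an equilibrium is NP-hard to approximate within $n^{1-\delta}$.

## 1 Introduction

The classical case for competitive equilibrium rests on two theorems: equilibria exist (Arrow and Debreu, 1954), and they are Pareto optimal. In Fisher markets with continuous, concave, and homogeneous (CCH) utilities, the Eisenberg–Gale program delivers both at once, together with a means of computation (Eisenberg and Gale, 1959; Eisenberg, 1961).

These results assume that buyers care only about their own bundles. Chen and Teng (2011) studied markets in which a buyer's utility also depends on the bundles of her neighbors in a social network. Zhao, Goktas, and Greenwald (2023) developed the Fisher version of this model. They proved existence, and proposed to compute equilibria by *tâtonnement* with a Nash equilibrium oracle. In their experiments, every buyer has a private utility, and maximizes the sum, the product, or the minimum of the private utilities in her neighborhood. We call markets of this kind *neighborhood welfare markets*.

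Their work addresses existence and computation, but leaves efficiency aside. In a neighborhood welfare market, efficiency is the real difficulty. Any equilibrium of the market with its network deleted is still an equilibrium, so finding *some* equilibrium is easy. With $n$ buyers and equal budgets, this *classical* equilibrium gives each buyer at least $1/n$ of her best possible utility. Yet there are markets in which all buyers could simultaneously be made $n-1$ times better off. Can a better algorithm find a better equilibrium?

We show that, in the worst case, it essentially cannot. Call an allocation $\alpha$-efficient if no buyer's utility can be multiplied by more than $\alpha$ without harming someone else. We first prove that, for every symmetric CCH welfare function other than the minimum, there are markets with no $o(n)$-efficient equilibrium (Theorem 1).

The minimum, i.e., egalitarian welfare, is a true exception. Despite the externalities, an egalitarian market always has a Pareto optimal equilibrium, whatever its network, budgets, and CCH private utilities (Theorem 2). For linear private utilities, finding one exactly lies in PPAD (Theorem 3).

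Next, we show that these equilibria are out of reach. With equal budgets and linear private utilities, finding an $n^{1-\delta}$-efficient equilibrium is PPAD-hard for every fixed $\delta>0$ (Theorem 4). This holds even if each buyer wants a single good, the network is a forest of bounded stars, and buyers need only obtain a constant fraction of their optimal utility. If we add one large star, whose center values many goods, the missed improvement benefits a $1-\delta$ fraction of the buyers. On general networks, the same factor is NP-hard to achieve for the Nash welfare of the best equilibrium (Theorem 5). The classical equilibrium matches these bounds up to $n^{\delta}$.

Finally, we show that the fraction $1-\delta$ cannot be raised to $1$. On forests of stars, with linear private utilities and equal budgets, we compute in polynomial time an equilibrium that cannot be improved for all buyers by more than an absolute constant factor (Theorem 6).

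**Related Work.** Chen and Teng (2011) proved that finding any approximate equilibrium is PPAD-hard when neighbors change the slopes of a linear utility function. In our markets neighbors never change how a buyer's private utility ranks bundles, and hardness arises only once efficiency is required. Datar (2025) extended the variational approach of Zhao et al. beyond homogeneous utilities, under monotonicity assumptions. Li, Zenou, and Zhou (2026) study efficiency when neighbors' consumption enters utility linearly.

Dufwenberg et al. (2011) showed that separable other-regarding preferences leave market behavior unchanged, and that the resulting equilibria can be inefficient. Proposition 1 is an instance of their observation. The example behind Theorem 1 quantifies the Pareto improving redistribution of Hochman and Rodgers (1969).

The closest precedent for Theorem 2 is the theory of Fisher markets with utility limits (Cole et al., 2017; Bei et al., 2019), in which satiated buyers spend no more than necessary. There the limits are fixed, and a convex program finds the equilibrium. Our limits depend on prices through other buyers. Tröbst and Vazirani (2024) proved that combining Pareto optimality with envy-freeness is PPAD-hard in matching markets.

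We reduce from the Pure-Circuit problem of Deligkas et al. (2022). Our gates resemble the threshold games of Papadimitriou and Peng (2021), and, like Deligkas et al. (2024), we encode bits in prices. Encoding satisfying assignments as good equilibria follows Conitzer and Sandholm (2008).

## 2 Preliminaries

### 2.1 Notation

We write $\mathbf 1$ for the all-ones vector, and $|p|=\sum_j p_j$. A function $\mathbb R^d_+\to\mathbb R_+$ is *CCH* if it is continuous, concave, and homogeneous of degree one. Such a function is superadditive, and hence nondecreasing. Appendix A states the published results that we use, and Appendix B contains all proofs.

### 2.2 Neighborhood Welfare Markets

There are $n$ buyers and $m$ divisible goods, each in unit supply. Buyer $i$ has a budget $b_i>0$ and a nonzero CCH *private utility* $v_i$. We write $B=\sum_i b_i$. A directed graph specifies the neighbors who influence each buyer, and $N[i]$ consists of $i$ and her neighbors.

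An *aggregator* is a symmetric CCH function $W_d:\mathbb R^d_+\to\mathbb R_+$ with $W_d(\mathbf 1)=1$. It lies between the minimum and the arithmetic mean. Given one aggregator for each $d$, buyer $i$'s utility for an allocation $X=(x_1,\dots,x_n)$ is
$$u_i(X)=W_{|N[i]|}\big((v_k(x_k))_{k\in N[i]}\big).$$
The arithmetic mean, the geometric mean, and the minimum represent the three kinds of preferences in the experiments of Zhao et al. We call the market *egalitarian* if every aggregator is the minimum. Egalitarian buyers can be satiated, so they fall outside the hypotheses of the theorems of Zhao et al.

A private utility is *linear* if $v_i(x)=\sum_j\theta_{ij}x_j$, and *single-minded* if only one $\theta_{ij}$ is positive. In computational statements, all data are rational. A *leader* is a buyer without neighbors. The network is a *star forest* if every other buyer, called a *follower*, has exactly one neighbor, who is a leader.

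A *competitive equilibrium (CE)* is a pair $(X,p)$, with $p\ge0$, satisfying the following conditions:

1. Each $x_i$ maximizes $u_i$ subject to $p\cdot x_i\le b_i$, with the other bundles fixed.
2. The allocation is feasible, i.e., $\sum_i x_i\le\mathbf 1$.
3. Walras' law holds, i.e., $p\cdot(\mathbf 1-\sum_i x_i)=0$.

For $\gamma\in(0,1]$, a *$\gamma$-CE* requires only that $X$ be feasible, that all bundles be affordable, and that each buyer obtain at least $\gamma$ times the supremum of the utility she can afford. Every CE is a $\gamma$-CE.

### 2.3 Efficiency

A *Pareto improvement* of $X$ is a feasible $X'$ with $u_i(X')\ge u_i(X)$ for all $i$. Buyer $k$ *gains more than* $\alpha$ if $u_k(X')>\alpha u_k(X)$. We call $X$ *$\alpha$-efficient* if no buyer gains more than $\alpha$ in any Pareto improvement. Thus $1$-efficiency is Pareto optimality. The *Nash welfare* of $X$ is $(\prod_i u_i(X))^{1/n}$.

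A *classical equilibrium* is a CE of the market with all edges deleted. If the oracle of Zhao et al. returns bundles that maximize private utility, their algorithm is ordinary *tâtonnement* for this market.

**Proposition 1.** *In a neighborhood welfare market, every classical equilibrium $(X,p)$ is a CE. With unit budgets, $u_i(X')\le n\,u_i(X)$ for every buyer $i$ and every feasible $X'$. Hence $X$ is $n$-efficient, and its Nash welfare is within a factor $n$ of the optimum.*

**Example.** Take one good and unit budgets. One leader has $v(x)=x$, and she has $n-1$ egalitarian followers with $v(x)=n^2x$. The classical equilibrium splits the good equally, so all utilities are $1/n$. Giving $1/n^2$ to each follower, and the rest to the leader, raises all utilities to at least $1-1/n$.

## 3 Existence of Efficient Equilibrium via Trimmed Demand

In this section, we determine which aggregators always admit an efficient equilibrium. If a buyer will trade some of her own consumption for her neighbors', then a large group of buyers can all benefit from small gifts to the few whom they follow. No one makes such gifts in a CE.

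**Theorem 1.** *Let $d\ge2$, and suppose that $W_d$ is not the minimum. There is a $c>0$ such that, for all large $n$, some market with one good, unit budgets, identical linear private utilities, and neighborhoods of sizes $1$ and $d$ has no $cn$-efficient CE.*

In an egalitarian market, a buyer can instead give up useless consumption at no loss. We must decide how much she gives up, because consumption that is useless to her may still matter to those whom she influences.

Let $e_i(p)=\inf\{p\cdot x: v_i(x)\ge1\}$ be buyer $i$'s *unit cost*. It satisfies $p\cdot x\ge e_i(p)v_i(x)$ for all $x$. Define
$$c_k(p)=\frac{b_k}{e_k(p)}\in(0,\infty],\qquad t_i(p)=\min_{k\in N[i]}c_k(p),\qquad \ell_k(p)=\max_{i:\,k\in N[i]}t_i(p).$$
Here $c_k$ is the supremum of the private utility that $k$ can afford. The *target* $t_i$ is what $i$ would obtain if everyone reached this supremum. The *trimmed level* $\ell_k$ is the least private utility of $k$ that is compatible with all targets. Note that $t_k\le\ell_k\le c_k$.

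**Lemma 1.** *In an egalitarian market, let $(X,p)$ be feasible and satisfy Walras' law. Suppose that $p\cdot x_k\le b_k$ and $v_k(x_k)\ge\ell_k(p)$ for all $k$. Then $(X,p)$ is a CE, and $u_i(X)=t_i(p)$ for all $i$. If, in addition, $p\cdot x_k=\ell_k(p)e_k(p)$ for all $k$, then $X$ is Pareto optimal.*

We call a pair that satisfies all of these conditions a *trimmed equilibrium*.

**Theorem 2.** *Every egalitarian market, with any network, positive budgets, and nonzero CCH private utilities, has a trimmed equilibrium. In particular, it has a Pareto optimal CE.*

For linear private utilities, the trimmed levels are piecewise linear in the *reciprocals* of the prices. This yields exact solutions.

**Theorem 3.** *Every egalitarian market with linear private utilities and rational data has a rational Pareto optimal CE, and finding one is in PPAD.*

## 4 Hardness of Efficient Equilibrium via Circuits

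When a leader's good becomes cheaper, she buys more of it. Her followers then demand more of *their* good, which drives its price up. One price thus inverts another. A wasteful equilibrium can evade this mechanism by keeping prices too high, but an efficient one cannot.

**Theorem 4.** *Fix $\gamma\in(0,1]$ and $\delta\in(0,1)$. The following problems are PPAD-hard in egalitarian markets with unit budgets on star forests.*

*(a) Find an $n^{1-\delta}$-efficient $\gamma$-CE. This holds even if all private utilities are single-minded and every leader has $O(\gamma^{-6})$ followers.*

*(b) Given linear private utilities, find a $\gamma$-CE that has no Pareto improvement in which at least $(1-\delta)n$ buyers gain more than $n^{1-\delta}$.*

Both problems have solutions, by Theorem 2. At given positive prices, the buyers' game on a star forest is trivial: the leaders choose, and then the followers respond. A Nash equilibrium oracle therefore offers no help.

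**Corollary 1.** *Finding a Pareto optimal CE of an egalitarian market with linear private utilities is PPAD-complete. Moreover, fix any aggregators and any $\delta\in(0,1)$. Unless PPAD is solvable in polynomial time, no polynomial-time algorithm returns an $n^{1-\delta}$-efficient CE in all markets with unit budgets and linear private utilities.*

The improvements in Theorem 4 need not be equilibria themselves. Our next theorem compares equilibria with one another, using the objective of the Eisenberg–Gale program.

**Theorem 5.** *For every fixed $\delta\in(0,1)$, it is NP-hard to approximate the largest Nash welfare of a CE within a factor $n^{1-\delta}$, in egalitarian markets with unit budgets and linear private utilities.*

Single-minded utilities are also Leontief utilities, with zero requirements for all goods but one. Those zeros matter. The experiments of Zhao et al. use strictly positive requirements, and in that case efficiency can be restored.

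**Proposition 2.** *In an egalitarian market with $v_k(x)=\min_j x_j/\theta_{kj}$ and all $\theta_{kj}>0$, a Pareto optimal CE can be obtained from an exact classical equilibrium with polynomially many arithmetic operations.*

## 5 Computation of Approximately Efficient Equilibrium via Virtual Budgets

We now ask only that no reallocation give a large gain to *every* buyer. By homogeneity, this amounts to a lower bound on Debreu's (1951) coefficient of resource utilization. The example of Section 2.3 shows that the classical equilibrium can be off by a factor $n-1$ even in this sense.

Consider a star forest with linear private utilities and unit budgets, and let $k(i)$ be the leader of follower $i$. Our algorithm gives each follower a small virtual budget, and doubles it while she lags behind her leader. A later rise in the leader's prices could make this spending useless. To limit that risk, we match each follower's virtual budget with equal spending on her leader's behalf. It then takes a great deal of money to raise the leader's prices.

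**Algorithm 1: Virtual Budget Doubling**

1. Set $w_k=1$ for each leader. For each follower, set $w_i$ to the largest power of two that is at most $1/(4n)$.
2. Compute a classical equilibrium, with prices $p$, for the budgets $\beta_i=w_i$ (followers) and $\beta_k=1+\sum_{i:k(i)=k}w_i$ (leaders).
3. If some follower has $w_i<1$ and $w_i/e_i(p)<1/e_{k(i)}(p)$, double her $w_i$ and return to step 2.
4. If $|p|>n$, output a classical equilibrium for unit budgets.
5. Otherwise, give each follower her bundle from step 2, and each leader $k$ a $1/\beta_k$ fraction of hers. Sell the remaining goods to followers with unspent money. Output this allocation with the prices $p$.

**Theorem 6.** *In egalitarian markets on star forests, with unit budgets and linear private utilities, Algorithm 1 runs in polynomial time and outputs a CE. No feasible allocation makes every buyer gain more than $4\cdot10^5$ over this CE.*

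We have not optimized the constant.

## 6 Conclusion

In this paper, we studied the efficiency of equilibria when buyers maximize the welfare of their neighborhoods. Among symmetric CCH aggregators, only the minimum guarantees a Pareto optimal equilibrium, and finding that equilibrium is PPAD-complete for linear private utilities. With equal budgets, the factor $n$ obtained by ignoring the network is therefore optimal up to $n^\delta$ for every such aggregator, unless PPAD is tractable.

Two questions remain open. We do not know the best constant in Theorem 6. Nor do we know whether a constant is attainable on general networks, where a buyer's target depends on the prices faced by many neighbors.

## References

- K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. *Econometrica*, 1954.
- X. Bei, J. Garg, M. Hoefer, and K. Mehlhorn. Earning and utility limits in Fisher markets. *ACM TEAC*, 2019.
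- X. Chen and S.-H. Teng. A complexity view of markets with social influence. *ICS*, 2011.
- R. Cole, N. Devanur, V. Gkatzelis, K. Jain, T. Mai, V. Vazirani, and S. Yazdanbod. Convex program duality, Fisher markets, and Nash social welfare. *EC*, 2017.
- V. Conitzer and T. Sandholm. New complexity results about Nash equilibria. *Games and Economic Behavior*, 2008.
- M. Datar. On stability and learning of competitive equilibrium in generalized Fisher market models: a variational inequality approach. arXiv:2501.07265, 2025.
- G. Debreu. The coefficient of resource utilization. *Econometrica*, 1951.
- G. Debreu. A social equilibrium existence theorem. *PNAS*, 1952.
- A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.
- A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Constant inapproximability for Fisher markets. *EC*, 2024.
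- N. Devanur, C. Papadimitriou, A. Saberi, and V. Vazirani. Market equilibrium via a primal–dual algorithm for a convex program. *JACM*, 2008.
- M. Dufwenberg, P. Heidhues, G. Kirchsteiger, F. Riedel, and J. Sobel. Other-regarding preferences in general equilibrium. *Review of Economic Studies*, 2011.
- E. Eisenberg. Aggregation of utility functions. *Management Science*, 1961.
- E. Eisenberg and D. Gale. Consensus of subjective probabilities: the pari-mutuel method. *Annals of Mathematical Statistics*, 1959.
- K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 2010.
- H. Hochman and J. Rodgers. Pareto optimal redistribution. *American Economic Review*, 1969.
- C. Li, Y. Zenou, and J. Zhou. When do markets work? Multiplex networks and efficiency. arXiv:2605.21117, 2026.
- C. Papadimitriou and B. Peng. Public goods games in directed networks. *EC*, 2021.
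- T. Tröbst and V. Vazirani. Cardinal-utility matching markets: the quest for envy-freeness, Pareto-optimality, and efficient computability. *EC*, 2024.
- J. Zhao, D. Goktas, and A. Greenwald. Fisher markets with social influence. *AAAI*, 2023. arXiv:2303.06307.

## A Preliminaries

**Fact 1** (Debreu, 1952). A game has a pure Nash equilibrium if its strategy sets are nonempty, compact, and convex, and its payoffs are continuous and quasi-concave in each player's own strategy.

**Fact 2** (Etessami and Yannakakis, 2010). Let a circuit with gates $+,-,\max,\min$, rational constants, and multiplication by rational constants map a rational box into itself. Then the map has a rational fixed point, and finding one is in PPAD.

**Fact 3** (Deligkas et al., 2022, Corollary 2.3). The following problem is PPAD-complete. We are given nodes and gates, where each node is the output of exactly one gate and the input of exactly one gate. We must assign each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*, subject to these constraints:

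- NOT$(u;v)$: if $u$ is pure, then $v=1-u$.
- NOR$(u,v;w)$: if $u=v=0$, then $w=1$; if $u=1$ or $v=1$, then $w=0$.
- PURIFY$(u;v,w)$: at least one of $v,w$ is pure; if $u$ is pure, then $v=w=u$.

**Fact 4** (Eisenberg and Gale, 1959; Devanur et al., 2008). Consider a linear Fisher market without influence, with positive budgets, in which each buyer values some good and each good is valued by some buyer. Its equilibrium prices are unique and positive, and an exact equilibrium can be computed in polynomial time.

## B Omitted Proofs

### Proof of Proposition 1

Each $u_i$ is nondecreasing in $v_i(x_i)$, so a bundle that maximizes private utility is a best response. With unit budgets, Walras' law gives $|p|\le n$, so the bundle $\mathbf 1/n$ is affordable. Hence $v_k(x_k)\ge v_k(\mathbf 1)/n\ge v_k(x'_k)/n$ for all $k$. The claim follows because aggregators are nondecreasing and homogeneous. ∎

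### Proof of Theorem 1

Choose $a$ with $W_d(a)>\min_k a_k$. By continuity we may assume that $a$ is strictly positive, and by homogeneity that $\min_k a_k=1$. Let $\tau=\max_k a_k$. By symmetry and monotonicity, $f:=W_d(1,\tau,\dots,\tau)>1$. Put $\eta=1-1/f$.

Take one good, with $v_i(x)=x$ for every buyer. There are $d-1$ leaders, and every other buyer has exactly these leaders as neighbors.

In a CE the price $p$ is positive, and each leader buys $1/p$. Any other buyer obtains utility $1/p$ by buying $1/p$. She obtains strictly less by buying less, because $W_d$ is at most the mean. So everyone buys $1/p$, which equals $1/n$ by Walras' law. All utilities are $1/n$.

Now give $(1-\eta)/n$ to each non-leader, and divide the rest equally among the leaders. Each leader receives at least $\eta/(d-1)$, which exceeds $\tau/n$ for large $n$. Each non-leader then has utility at least $(1-\eta)f/n=1/n$. This is a Pareto improvement in which the leaders gain more than $cn$, for any $c<\eta/(d-1)$. ∎

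### Proof of Lemma 1

Since $\ell_k\ge t_i$ for all $k\in N[i]$, we have $u_i(X)\ge t_i$. In particular, all targets and trimmed levels are finite. An affordable bundle gives buyer $k$ private utility at most $c_k$. So no affordable choice gives $i$ more than $\min_{k\in N[i]}c_k=t_i$. Hence $(X,p)$ is a CE with $u_i(X)=t_i$.

Now assume that $p\cdot x_k=\ell_ke_k$ for all $k$, and let $X'$ be a Pareto improvement. Whenever $k\in N[i]$, we have $v_k(x'_k)\ge u_i(X')\ge t_i$. Thus $v_k(x'_k)\ge\ell_k$, and $p\cdot x'_k\ge\ell_ke_k=p\cdot x_k$ for all $k$.

Suppose that $u_i(X')>t_i$ for some $i$. Choose $k\in N[i]$ with $c_k=t_i$. Then $e_k>0$ and $\ell_k=t_i$, so $p\cdot x'_k>p\cdot x_k$. Summing over buyers gives
$$|p|\ \ge\ \sum_kp\cdot x'_k\ >\ \sum_kp\cdot x_k\ =\ |p|,$$
a contradiction. ∎

### Proof of Theorem 2

Each $e_k$ is continuous on $\mathbb R^m_+$. It is upper semicontinuous, as an infimum of linear functions. It is lower semicontinuous because it is nondecreasing and homogeneous, and because, for any $s<1$, all prices sufficiently near $p$ are at least $sp$.

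Fix $H>\max_kv_k(\mathbf 1)$. Define $\bar t$ and $\bar\ell$ as we defined $t$ and $\ell$, but using $\min(H,c_k)$ in place of $c_k$. These functions are positive and continuous.

Consider the following game. An auctioneer chooses $p\in[0,2B]^m$ to maximize $p\cdot(\sum_kx_k-\mathbf 1)$. Buyer $k$ chooses $x_k\in[0,2]^m$ to maximize
$$\min\big(v_k(x_k),\bar\ell_k(p)\big)^{b_k}\exp(-p\cdot x_k).$$
This payoff is continuous, and log-concave in $x_k$. By Fact 1, there is a Nash equilibrium $(X,p)$. Each buyer's payoff there is positive, so we may take logarithms.

Replacing $x_k$ by $sx_k$, with $s<1$, changes the logarithm by at least $b_k\ln s+(1-s)\,p\cdot x_k$. If $p\cdot x_k>b_k$, this is positive for $s$ near $1$. Hence $p\cdot x_k\le b_k$.

An overdemanded good would have price $2B$, and the spending on it would exceed $B$. So $X$ is feasible. An underdemanded good has price zero, so Walras' law holds.

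Since $x_k\le\mathbf 1$, the upper bounds of $2$ are slack. By concavity, $x_k$ maximizes $b_k\ln\min(v_k(x),\bar\ell_k)-p\cdot x$ over all $x\ge0$. By the definition of $e_k$, this maximum is at least $b_k\ln\bar\ell_k-\bar\ell_ke_k$. With $a=\min(v_k(x_k),\bar\ell_k)$, the maximum equals
$$b_k\ln a-p\cdot x_k\ \le\ b_k\ln a-ae_k .$$
The right-hand side is strictly increasing in $a$ on $(0,\bar\ell_k]$, because $\bar\ell_k\le b_k/e_k$. Therefore $a=\bar\ell_k$ and $p\cdot x_k=\bar\ell_ke_k$.

Finally, $\bar t_i\le\bar\ell_i\le v_i(x_i)<H$ for all $i$. Hence $\bar t=t$ and $\bar\ell=\ell$, and $(X,p)$ is a trimmed equilibrium. ∎

### Proof of Theorem 3

Let $\theta_-$ be the smallest positive coefficient, and $\theta_+$ the largest. Set
$$H=1+m\theta_+,\qquad Y_0=\frac{H}{\theta_-\min_ib_i},\qquad R=\frac{2\theta_+}{\theta_-},\qquad Y=Y_0R^{m+1}.$$
At prices $p_j=1/y_j$, we have $c_i=b_i\max_j\theta_{ij}y_j$. So $\ell_i$ is computed from $y$ by a circuit of the kind in Fact 2.

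We use variables $y_j\in[1/(2B),Y]$ and $\lambda_i\in[0,2\theta_+Y]$. When $\theta_{ij}>0$, we also use $x_{ij}\in[0,U]$, where $U=2B\theta_+Y/\theta_-$. All other $x_{ij}$ are zero. Consider the map
$$x_{ij}\mapsto x_{ij}+\theta_{ij}y_j-\lambda_i,\qquad \lambda_i\mapsto\lambda_i+v_i(x_i)-\ell_i,\qquad y_j\mapsto y_j+1-\sum_ix_{ij},$$
with each coordinate clipped to its interval. By Fact 2, finding a rational fixed point is in PPAD. We turn any such fixed point into a trimmed equilibrium.

**Bundles.** Note that $0<\ell_i<\theta_-U$. If $v_i(x_i)>\ell_i$, then $\lambda_i=2\theta_+Y$, which forces $x_i=0$. If $v_i(x_i)<\ell_i$, then $\lambda_i=0$, which forces $x_{ij}=U$ for every good that $i$ values. Both cases are contradictory, so $v_i(x_i)=\ell_i$.

It follows that $x_{ij}<U$. Hence $\theta_{ij}y_j\le\lambda_i$, with equality whenever $x_{ij}>0$. So $i$ buys only goods of maximum value per unit of money, and spends $\ell_ie_i\le b_i$.

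An overdemanded good would have price $2B$, which is impossible. Thus $X$ is feasible, and $t_i\le\ell_i=v_i(x_i)<H$. An underdemanded good has $y_j=Y$.

**Zero prices.** One of the $m+1$ intervals $[Y_0R^r,Y_0R^{r+1})$, for $r=0,\dots,m$, contains no $y_j$. Set the prices of all goods above this interval to zero. These include all underdemanded goods, so Walras' law now holds.

Consider a buyer who values one of these goods. By the choice of $R$, she was buying only such goods, so her spending and her unit cost both become zero. By the choice of $Y_0$, she had $c_i\ge H$, so she determined no target. Nothing changes for the other buyers. All targets and trimmed levels are therefore unchanged, and we have a trimmed equilibrium. ∎

### Proof of Theorem 4

Let $C=\lceil\gamma^{-2}\rceil$, and set
$$a=4C,\qquad a'=16C^2,\qquad F=40C^3.$$

**Goods and arcs.** Given an instance of Fact 3, create one good for each node. Connect the goods by weighted arcs as follows.

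- For a NOT or NOR gate, add an arc of weight $a$ from each input to the output.
- For PURIFY$(u;v,w)$, create two more goods $v'$ and $w'$. Add the arcs $(u,v')$, $(v',v)$, and $(w',w)$ with weight $a$, and the arc $(u,w')$ with weight $a'$.

Let $m$ be the number of these goods, and $a_{lj}$ the weight of arc $(l,j)$. Each good has at most two incoming arcs and at most two outgoing arcs.

**Buyers.** Let $M\ge2$ be an integer, to be chosen below. Each good $j$ has $M$ leaders with private utility $x_j$. One of them is *solitary*, meaning that she has no followers.

Each arc $(l,j)$ has $FM$ followers with private utility $(F/a_{lj})x_j$. They are spread evenly over the non-solitary leaders of good $l$. Each leader thus has at most $4F$ followers. So far there are $n_0\le(2F+1)Mm$ buyers, and this is the market for (a).

For (b), add a leader called the *hub*, with private utility $\sum_{j=1}^mx_j$. Also add a good $0$, and $T=\lceil n_0/\delta\rceil$ *fans*, who follow the hub and have private utility $Tx_0$. The hub and her fans make up at least a $1-\delta$ fraction of the buyers.

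In both markets, $n=O(Mm)$. We can therefore choose $M$ polynomial in $m$ so that $\gamma M/10>n^{1-\delta}$.

Let $(X,p)$ solve problem (a) or (b). For each $j\ge1$ we have $p_j>0$, since otherwise the leaders of $j$ could afford unbounded utility. Define
$$y_j=\frac M{p_j},\qquad D_j=y_j+\sum_{\text{arcs }(l,j)}\min(Fy_j,\ a_{lj}y_l).$$

**Feasibility implies $D_j\le C$.** Each leader of $j$ holds between $\gamma/p_j$ and $1/p_j$ of good $j$. In particular,
$$1/p_j\le1/(\gamma M).\tag{1}$$
A follower on arc $(l,j)$ can afford utility at least $\min\big(F/(a_{lj}p_j),\ \gamma/p_l\big)$. So she holds at least $\gamma^2\min\big(1/p_j,\ a_{lj}/(Fp_l)\big)$ of good $j$. Summing over these leaders and followers gives $\gamma^2D_j\le1$.

**Efficiency implies $D_j>9/10$.** Suppose that $D_j\le9/10$. We reallocate good $j$. Its leaders keep their holdings. A follower on arc $(l,j)$ keeps her holding, up to a limit of $a_{lj}/(Fp_l)$. If she is cut back to this limit, her private utility is $1/p_l$. That is at least her leader's private utility, so she loses nothing. These buyers keep at most $D_j$ in total, and no one else values good $j$, except the hub.

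In (a), give the remainder, which is at least $1/10$, to the solitary leader of $j$. By (1), her utility was at most $1/(\gamma M)$.

In (b), give the remainder to the hub, and divide good $0$ equally among the fans. The hub and every fan now have utility at least $1/10$. By (1), each of them had at most $1/(\gamma M)$.

In both cases no one is harmed, and the named buyers gain more than $n^{1-\delta}$. This is a contradiction.

**The gates.** Call good $j$ *high* if $y_j\ge1/2$, and *low* if $y_j\le1/(40C^2)$. The bounds $9/10<D_j\le C$ give two rules.

1. If some incoming arc has $a_{lj}y_l>C$, then its term in $D_j$ must equal $Fy_j$. Hence $y_j\le C/F$, and $j$ is low.
2. If $\sum_la_{lj}y_l\le2/5$, then $y_j>1/2$, and $j$ is high.

A high input triggers rule 1, since $a'/2\ge a/2>C$. If all inputs are low, rule 2 applies, since
$$\frac{2a}{40C^2}\le\frac25\qquad\text{and}\qquad\frac{a'}{40C^2}=\frac25 .$$

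Assign the value $1$ to high goods, $0$ to low goods, and $\bot$ to the rest. The NOT and NOR gates are then satisfied. A PURIFY gate copies a pure input to both outputs, through two inversions.

Finally, consider a PURIFY gate with an arbitrary input $u$. If $y_u\le1/(10C)$, then $ay_u\le2/5$, so $v'$ is high and $v$ is low. Otherwise $a'y_u>C$, so $w'$ is low and $w$ is high. In either case one output is pure. The assignment therefore solves the given instance. ∎

### Proof of Corollary 1

A candidate solution can be verified in polynomial time: best responses have a closed form, and Pareto optimality can be checked with a linear program. The first claim then follows from Theorems 3 and 4.

For the second claim, if $W_2$ is not the minimum, apply Theorem 1. Otherwise apply Theorem 4(a), whose markets use only $W_1$ and $W_2$. ∎

### Proof of Theorem 5

Take a 3SAT formula with $r$ variables and $s$ clauses. Let $\eta=\delta/4$, and let $F\ge8(s+1)$ be an integer. There is one good for each literal, and one more good $0$. The buyers are as follows.

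- Each literal $z$ has one leader with private utility $x_z$.
- Each literal $z$ also has $F$ buyers with private utility $4x_z$. Their only neighbor is the leader of $\neg z$.
- Each clause has one leader, whose private utility is the sum of $x_z$ over the literals in the clause.
- Let $n_0=2r(F+1)+s$ be the number of buyers so far. There are $T=\lceil n_0/\eta\rceil$ fans with private utility $Tx_0$. Their neighbors are all the clause buyers.

The non-fans make up at most an $\eta$ fraction of the buyers.

**Unsatisfiable formulas.** In any CE, the literal goods have positive prices. Each of the $F$ buyers of $z$ holds at least $\min(1/p_z,\ 1/(4p_{\neg z}))$ of it. By feasibility, at least one of $z$ and $\neg z$ costs at least $F/4$.

For each variable, declare one such literal false. Some clause then has only false literals. Its buyer, and hence every fan, has utility at most $4/F$. Non-fans have utility at most $3$. The Nash welfare is therefore at most $12F^{\eta-1}$.

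**Satisfiable formulas.** Fix a satisfying assignment. Price each false literal at $F+1$, and split it equally among its leader and its $F$ other buyers. Each of them maximizes her private utility.

For each true literal, give $1/(4(F+1))$ of it to each of its $F$ non-leader buyers. Their private utility equals their neighbor's, so they are satiated. At least $3/4$ of the good remains.

Sell these remainders in a linear Fisher market to the clause buyers and the leaders of true literals. Between $1$ and $s+1$ is spent on each good, so its price lies in $[1,2(s+1)]$. Hence the satiated buyers can afford their bundles, and no clause buyer prefers a false literal.

Finally, divide good $0$ equally among the fans, at price zero. They are satiated, since their private utility is $1$ and no clause buyer's utility exceeds $1$.

This is a CE. Every fan has utility at least $1/(2(s+1))$, and every other buyer has at least $1/(F+1)$. Its Nash welfare is therefore at least $1/(4(s+1)F^\eta)$.

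**The gap.** The two bounds differ by a factor $F^{1-\delta/2}/(48(s+1))$, while $n=O((r+s)F)$. For $F$ a sufficiently large polynomial in $r+s$, this factor exceeds $n^{1-\delta}$. ∎

### Proof of Proposition 2

Let $p$ be the classical prices, and write $\ell_k=\ell_k(p)$. In the classical equilibrium, buyer $k$ has private utility $c_k(p)\ge\ell_k$. Hence $\sum_k\ell_k\theta_k\le\mathbf 1$. Let $s\in(0,1]$ be the largest coordinate of this sum.

Use the prices $sp$, and give buyer $k$ the bundle $\ell_k\theta_k/s$. Her private utility is $\ell_k/s=\ell_k(sp)$, and she pays $\ell_ke_k(p)\le b_k$. Since $s|p|\le B$, the buyers have enough unspent money to buy all remaining goods, so we sell these goods to them. One good was already exhausted, so these purchases change no private utility. By Lemma 1, we have a CE with $u_i=t_i(sp)$.

As in the proof of Lemma 1, a Pareto improvement that strictly helps someone must lower no private utility, and must raise at least one. This would require more of the exhausted good. ∎

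### Proof of Theorem 6

We discard the goods that no one values. The algorithm performs $O(n\log n)$ doublings, so it runs in polynomial time by Fact 4. Below, $w$, $\beta$, $p$, and $e_i=e_i(p)$ denote final values, and $\omega=\sum_iw_i$. Then $1\le\omega\le|p|\le2\omega$.

**The output is a CE.** In step 4, this is Proposition 1. In step 5, the remaining goods are worth $|p|-\omega$, which is at most the unspent money $n-\omega$. Every buyer with $w_i=1$ maximizes her private utility. Every other buyer is a follower who is satiated, by step 3, and who influences no one.

In both cases, $u_i=t_i(q)$, where $q$ denotes the output prices. Define
$$\phi_i(q)=t_i(q)\,e_i(q).$$
This equals $1$ for a leader, and $\min(1,e_i(q)/e_{k(i)}(q))$ for a follower. If every buyer gains more than $K$ in some feasible allocation, then that allocation costs more than $K\sum_i\phi_i(q)$ at prices $q$. It therefore suffices to show that
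$$\sum_i\phi_i(q)\ \ge\ \frac{|q|}{4\cdot10^5}.\tag{2}$$

**Prices are monotone.** Let $p'$ and $p''$ be the classical prices for budgets $\beta'\le\beta''$. Suppose that $\min_jp''_j/p'_j<1$, and let $S$ be the set of goods attaining this minimum. A buyer who buys from $S$ at $p'$ buys only from $S$ at $p''$. Hence $\sum_{j\in S}p''_j\ge\sum_{j\in S}p'_j$, a contradiction. So $p'\le p''$.

Let $p^s$, $\beta^s$, and $e^s$ be the values in round $s$, before that round's doubling. Since $\beta^s\le\beta^{s+1}\le2\beta^s$, and prices scale with budgets, we have
$$p^s\le p^{s+1}\le2p^s.$$

**Half of the weight is well spent.** Call a buyer *good* if she is a leader, or if $e_i/e_{k(i)}\ge w_i/192$. We claim that good buyers have total weight at least $\omega/2$.

Followers who were never doubled have total weight at most $1/4\le\omega/4$. For any other follower $i$, let $s_i$ be the round of her last doubling, and write $k=k(i)$. By step 3,
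$$e_i^{s_i}/e_k^{s_i}>w_i/2.$$
Since $e_i\ge e_i^{s_i}$, she is good unless $e_k>96\,e_k^{s_i}$. In the latter case, call her *exposed*.

Call leader $k$ *early* in round $s$ if $e_k^s\le e_k/32$, and define
$$\Phi=\sum_s\ \sum_{k\text{ early in round }s}\beta_k^s\,\ln\frac{e_k^{s+1}}{e_k^s}.$$
An exposed follower $i$ contributes at least $w_i/2$ to her leader's budget in every round $s\ge s_i$. Over the early rounds among these, the logarithms sum to at least $\ln(96/32)>1$. Therefore
$$\Phi\ge\tfrac12\sum_{i\text{ exposed}}w_i.$$

For an upper bound, suppose that $k$ buys good $j$ in round $s$. Then $p_j^s=\theta_{kj}e_k^s$, while $p_j^{s'}\ge\theta_{kj}e_k^{s'}$ in every round $s'$. Hence $e_k^{s+1}/e_k^s\le p_j^{s+1}/p_j^s$. If $k$ is early, it also follows that $p_j^s\le p_j/32$. The total spending on good $j$ in round $s$ is $p_j^s$, so
$$\Phi\ \le\ \sum_j\ \sum_{s:\,p_j^s\le p_j/32}p_j^s\ln\frac{p_j^{s+1}}{p_j^s}\ \le\ \sum_j\ \sum_{s:\,p_j^s\le p_j/32}\big(p_j^{s+1}-p_j^s\big)\ \le\ \frac{2|p|}{32}\ \le\ \frac\omega8 .$$
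Exposed followers thus have total weight at most $\omega/4$, which proves the claim.

**Output in step 5.** Here $q=p$, and every good buyer has $\phi_i(p)\ge w_i/192$. So $\sum_i\phi_i(p)\ge\omega/384\ge|p|/768$, which gives (2).

**Output in step 4.** Here $|q|=n<|p|\le2\omega$. Write $e_i^*=e_i(q)$.

In the final equilibrium of step 2, buyer $k$ has private utility $\beta_k/e_k$. Valuing that allocation at prices $q$ gives $\sum_k\beta_ke_k^*/e_k\le n$. Likewise, valuing the output allocation at prices $p$ gives $\sum_ie_i/e_i^*\le|p|$. Consequently,
$$\sum_{\text{followers }i}w_i\,\frac{e^*_{k(i)}}{e_{k(i)}}\le2\omega\qquad\text{and}\qquad\sum_iw_i\,\frac{e_i}{e_i^*}\le2\omega .$$
By Markov's inequality, the followers for whom either ratio exceeds $16$ have total weight at most $\omega/4$. The remaining good buyers have total weight at least $\omega/4$, and each of them satisfies $\phi_i(q)\ge w_i/(192\cdot256)$. Therefore
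$$\sum_i\phi_i(q)\ \ge\ \frac{\omega}{196608}\ >\ \frac{|q|}{393216},$$
which gives (2). ∎
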